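# Mixing Time of Random Linear Network Coding in Finite-buffer Networks: Linear, Quadratic or Exponential

Claude

*Autonomous unpublished manuscript*

**Abstract**—In this paper, we determine how long Random Linear Network Coding (RLNC) with finite buffers takes to reach steady state. We fix an acyclic erasure network in which every relay lies on a source-destination path and every erasure probability is strictly between 0 and 1, and we let the buffers grow in proportion to $m$. Exactly three behaviors occur. If the minimum cut is unique, the mixing time is linear in $m$, with cutoff at an explicit time. If every minimum cut separates some fixed relay from both the source and the destination, it is exponential in $m$. In all other cases it is quadratic. The result holds for the occupancy chain of Torabkhani *et al.* and for the coding scheme itself over every finite field, with constants independent of the field. Three relays suffice for the exponential case, which never occurs in series-parallel networks. Further, with one-packet buffers, the mixing time can be exponential in the number of relays.

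## I. Introduction

A relay can perform RLNC with a fixed amount of memory by adding random multiples of each arriving packet to its stored packets [2]. For line networks, the resulting buffer dynamics were analyzed in [3]. For general acyclic networks, Torabkhani, Vellambi, Beirami and Fekri [1] showed that, in the large-field limit, the ranks of all sets of buffers form a Markov chain. They note that this *occupancy chain* is ergodic, and they estimate its throughput and its set of active states by simulation. They do not ask how long the chain must run before it forgets its initial state.

That question has been studied for queueing networks. Acyclic networks of finite queues with losses have coupling times at most quadratic in the buffer sizes [4]. Linear or polynomial bounds are known for other finite queueing networks under suitable conditions [5], [6]. For the totally asymmetric exclusion process on a long line, Elboim and Schmid [7] proved linear mixing with cutoff when one boundary is the bottleneck, and quadratic mixing when the two boundaries are equal bottlenecks. However, these results concern customers that occupy one node at a time. A coding relay passes on information while also keeping it, so they do not apply to RLNC in general topologies.

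Our objective is to find the mixing time of RLNC on every fixed acyclic network as the buffers grow. We recover a linear regime and a quadratic regime, and we find a third regime in which mixing is exponentially slow. It is caused by relays that almost never receive anything except copies of information that is about to be delivered by another route. We characterize these relays in terms of minimum cuts. They do not affect throughput estimates, but they make simulated buffer occupancies depend on the initial state for an exponentially long time.

Several of our tools have precedents. We couple monotone chains from their extreme states, as in [8], and we use the reciprocity of linear codes under link reversal [9]. Lemma 4 is an approximate, fixed-field counterpart of the time-expanded min-cut theorem of [10], which requires a field that grows with the time horizon. Fluid equations for ranks with unlimited buffers appear in [11]. The proof of Theorem 2 follows a single vector, in the spirit of [12].

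The rest of the paper proceeds as follows. Section II gives the model and the main result, and Section III develops the buffer dynamics. Sections IV and V prove slow and fast mixing. Section VI presents examples, and Section VII concludes.

## II. Problem Setup and Main Result

The network is a directed acyclic graph with source $s$, destination $d$, relays $[n]=\{1,\dots,n\}$, $n\ge1$, and link set $\vec E$. Parallel links are allowed, and every relay lies on a path from $s$ to $d$. In each epoch, the links are served once in a fixed order. A transmission on link $e$ succeeds with probability $p_e\in(0,1)$, independently of all others.

Relay $i$ stores $m_i=\mu_i m$ packets, where the $\mu_i$ are fixed positive integers. For $S\subseteq[n]$, let $m(S)=\sum_{i\in S}m_i$ and $S^c=[n]\setminus S$, and put $M=m([n])$. We write $S+j$ and $S-i$ for the addition and removal of a relay.

The coding scheme is that of [1], [2]. Let $\mathbf z$ be the list of all $M$ stored packets, and let $\mathbb F^S\subseteq\mathbb F_q^M$ be the space of vectors supported on the slots of the relays in $S$. Relay $i$ sends $E=\alpha\cdot\mathbf z$, with $\alpha$ uniform in $\mathbb F^{\{i\}}$. When relay $j$ receives $E$, the list becomes $\mathbf z+\beta E$, with $\beta$ uniform in $\mathbb F^{\{j\}}$. The source has unlimited data, so each packet it sends is linearly independent of all earlier packets. Let $\mathcal V(S)$ be the span of the packets stored in $S$, and let $\mathcal V_d$ be the span of those held by $d$.

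**Definition 1.** The *state* of the network is the subspace
$$K=\{x\in\mathbb F_q^M:\ x\cdot\mathbf z\in\mathcal V_d\}.$$
It is *empty* if $K=\mathbb F_q^M$ and *full* if $K=\{0\}$. For $S\subseteq[n]$, let
$$U(S)=\mathcal V_d+\mathcal V(S^c),\qquad f(S)=\dim U(S).$$

The occupancy vector of [1] is $b_S=f(\emptyset)-f(S)$. It is a function of $K$, because
$$f(S)-f([n])=m(S^c)-\dim(K\cap\mathbb F^{S^c}).\tag{1}$$
We call $b=b_{[n]}=M-\dim K$ the *backlog*. A subscript $t$ denotes the value of a quantity after $t$ epochs. We will often use the inequality
$$f(S)\le f(X)+m(X\setminus S),\qquad S,X\subseteq[n].\tag{2}$$

For finite $q$ we study the chain $K_t$. By $q=\infty$ we mean the occupancy chain of [1]. In both cases the state space consists of the states reachable from the empty one. Let $t_{\rm mix}(\epsilon)$ be the first time at which, from every initial state, the law of the chain is within total variation distance $\epsilon$ of the stationary law. Put $t_{\rm mix}=t_{\rm mix}(1/4)$.

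A *cut* is a set $S\subseteq[n]$. A link *leaves* $S$ if it goes from $S\cup\{s\}$ to $S^c\cup\{d\}$. Let $\delta(S)$ be the set of such links, and let $c(S)=\sum_{e\in\delta(S)}p_e$. A *minimum cut* is a cut attaining $c^*=\min_S c(S)$.

**Definition 2.** A relay is *trapped* if, for every minimum cut $S$, deleting $\delta(S)$ leaves it with no path from $s$ and no path to $d$.

**Theorem 1.** *Fix the network, the link order, the $p_e$ and the $\mu_i$, and let $m\to\infty$. The following hold uniformly over all prime powers $q$ and $q=\infty$.*

*(i) If there is exactly one minimum cut $S_*$, then for every $\epsilon\in(0,1)$,*
$$t_{\rm mix}(\epsilon)=(1+o(1))\,T_*,\qquad T_*=\max_{S\ne S_*}\frac{m(S\triangle S_*)}{c(S)-c^*}.$$

*(ii) If there are several minimum cuts and no relay is trapped, then $t_{\rm mix}=\Theta(m^2)$.*

*(iii) If some relay is trapped, then $t_{\rm mix}=e^{\Theta(m)}$.*

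Lemma 5 shows that no relay is trapped in case (i), so the three cases are disjoint. Throughout, $m$ is large. The letters $C$ and $\kappa$ denote positive constants that may change from line to line and never depend on $m$, $q$ or the initial state.

## III. Dynamics of the Buffer States

By Definition 1, a successful transmission changes the state as follows, where $i$ and $j$ are relays:
$$K\mapsto\begin{cases}K\cap\beta^\perp&\text{on }(s,j),\\ (I-\alpha\beta^{\mathsf T})K&\text{on }(i,j),\\ K+\langle\alpha\rangle&\text{on }(i,d).\end{cases}\tag{3}$$
A link $(s,d)$ leaves $K$ unchanged. Hence $K_t$ is a Markov chain. We couple runs from different initial states by giving them the same erasures and coefficients.

**Lemma 1.** *(a) (Order) The coupling preserves inclusion of states. The numbers of innovative packets delivered in two coupled runs never differ by more than $M$.*

*(b) (Reversal) The process $K_t^\perp$ is the chain of the network obtained by reversing all links and exchanging $s$ and $d$. Its rank function satisfies $f^\perp(S^c)=f(S)+m(S)$, up to a term independent of $S$.*

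*Proof.* Each map in (3) preserves an inclusion $K\subseteq K'$ and does not increase $\dim K'-\dim K$. A packet sent by a relay to $d$ is innovative exactly when $\alpha\notin K$. If it is innovative in the run from $K'$, it is so in the run from $K$. If it is innovative only in the latter, the dimension gap drops by one. Comparing each run with the run from the full state proves (a).

The three maps send $K^\perp$ to $K^\perp+\langle\beta\rangle$, $(I+\beta\alpha^{\mathsf T})K^\perp$ and $K^\perp\cap\alpha^\perp$. Since $-\alpha$ is uniform, these are the rules of the reversed network. The formula for $f^\perp$ follows from (1) and the identity $m(S)-\dim(K^\perp\cap\mathbb F^S)=\dim K-\dim(K\cap\mathbb F^{S^c})$. ∎

In particular, once the runs from the full and empty states meet, all runs have met. The probability that they have not met bounds the distance to stationarity.

**Definition 3.** Consider a successful transmission of $E$ on a link $(i,j)$ that leaves $S$. Its *supply* at $S$ is $f(S-i)-f(S)$, or $\infty$ if $i=s$. Its *room* at $S$ is $m_j+f(S+j)-f(S)$, or $\infty$ if $j=d$. Both are evaluated just before the transmission. The transmission is *redundant* at $S$ if $E\in U(S)$ beforehand, and it *spills* at $S$ if $E\notin U(S)$ afterwards.

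Every room is at least $m-b$.

**Lemma 2.** *A transmission on a link that does not leave $S$ does not change $U(S)$. A successful transmission on a link that leaves $S$ has the following properties.*

- *It changes $f(S)$ by at most one.*
- *It is redundant with probability $q^{-\text{supply}}$. Given $E$, it spills with probability at most $q^{-\text{room}}$.*
- *If it does not spill, $U(S)$ becomes $U(S)+\langle E\rangle$. If it is also not redundant, $f(S)$ increases by one.*

*Proof.* If the link does not leave $S$, then either its head is in $S$, or $E$ is a combination of generators of $U(S)$ that do not change. If it leaves $S$, the space $U(S)+\langle E\rangle$ is the same before and after. This gives the first and third properties.

The vectors $\alpha$ with $\alpha\cdot\mathbf z\in U(S)$ form a subspace whose codimension is the supply. The room is the dimension of $\{x\in\mathbb F^{\{j\}}:x\cdot\mathbf z\in U(S+j)\}$. If $x\cdot\beta\ne0$ for some such $x$, the new $U(S)$ contains both $x\cdot\mathbf z$ and $x\cdot\mathbf z+(x\cdot\beta)E$, and hence contains $E$. ∎

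In this notation, Lemmas 2–4 of [1] give the following rule for $q=\infty$: a successful transmission increases $f(S)$ by one if it leaves $S$ with positive supply and positive room, and otherwise $f(S)$ is unchanged.

Over $\mathbb F_q$, this rule fails with probability $O(1/q)$ from any state. For positive supply and room, this is Lemma 2. If either is zero, (2) applied after the transmission, with $X=S-i$ or $X=S+j$, excludes an increase. A decrease requires the vanishing of a minor that is affine in $\beta$ and nonzero at $\beta=0$, which has probability at most $1/q$.

Thus every state of the occupancy chain is realized over all large fields, and the laws of the occupancy vectors over any fixed horizon converge as $q\to\infty$. Our estimates are uniform in $q$, and our lower bounds use events determined by the occupancy vector. It therefore suffices to treat finite $q$.

Call a cut $B$ *closed* if every relay outside $B$ has a path to $d$ that avoids $B$. These cuts form the family $\mathscr A$ of [1].

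**Lemma 3.** *Let $B\subseteq B'$ with $B$ closed, and suppose that $B'=[n]$ or $b<m$. If $f(B)-f(B')\le k$, then with probability at least $\kappa^k$, this difference reaches zero within $nk$ epochs.*

*Proof.* If the difference is positive, some relay in $B'\setminus B$ stores a packet outside $U(B')$. Follow a path from that relay towards $d$, avoiding $B$, until it first leaves $B'$. With probability at least $\kappa$, its links succeed in order, one per epoch, while all other links fail.

At each hop, the transmitted packet lies outside $U(B')$ with probability at least $1/2$. Given this, a receiver in $B'$ afterwards stores a packet outside $U(B')$ with probability at least $1/2$. The last hop has positive room, so it avoids spilling with probability at least $1/2$. On these events $f(B')$ increases by one, $f(B)$ is unchanged, and $b$ does not increase. Repeat at most $k$ times. ∎

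Taking $B=\emptyset$ and $B'=[n]$ shows that the empty state is reachable from every state. By reversal, so is the full state. The chain is aperiodic because all links may fail, so it has a unique stationary law.

Next, we describe the dynamics on the scale of the buffer size.

**Definition 4.** An interval of $N$ epochs is *$h$-regular* for rates $p'_e\in[0,1]$ if:

1. For every link $e$ and every $t\le N$, the number of successes on $e$ in the first $t$ epochs is within $h$ of $p'_et$.
2. No transmission is redundant at a cut where its supply exceeds $h$, or spills at a cut where its room exceeds $h$.

Unless stated otherwise, $p'=p$. In that case Hoeffding's maximal inequality and Lemma 2 give
$$\Pr(\text{not $h$-regular})\le Ce^{-2h^2/N}+CN2^{-h}.\tag{4}$$

**Lemma 4.** *Let $c'$ be the cut function for the rates $p'$, and put*
$$F_t(S)=\min_{X\subseteq[n]}\{f_0(X)+t\,c'(X)+m(X\setminus S)\}.$$
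*There is $C_0\ge1$ such that, if $1\le h\le m/C_0$ and the first $N$ epochs are $h$-regular for $p'$, then $|f_t(S)-F_t(S)|\le C_0h$ for all $S$ and all $t\le N$.*

*Proof.* See Appendix A. ∎

Lemmas 1–4 do not use the assumption that every relay is reachable from $s$.

## IV. Slow Mixing in Networks with Trapped Relays

Let $P$ be the set of relays that are reachable from $s$ after deleting $\delta(S)$ for some minimum cut $S$. Let $Q$ be the set of relays that can reach $d$ after deleting $\delta(S)$ for some minimum cut $S$. The set of trapped relays is $A=(P\cup Q)^c$. Reversal exchanges $P$ and $Q$.

**Lemma 5.** *(a) Both $P$ and $Q^c$ are minimum cuts, and $Q^c$ is closed.*

*(b) No link goes from $P\cup\{s\}$ to $A$.*

*(c) If a relay $i\notin Q$ is the tail of a link leaving some minimum cut, then $i$ belongs to every minimum cut.*

*Proof.* Let $S$ be a minimum cut and delete $\delta(S)$. Let $\underline S$ be the set of relays reachable from $s$, and let $\overline S$ be the set of relays that cannot reach $d$. Both $\delta(\underline S)$ and $\delta(\overline S)$ are contained in $\delta(S)$, so by minimality they equal it. Since $c$ is submodular, unions and intersections of minimum cuts are minimum cuts. This applies to $P=\bigcup\underline S$ and $Q^c=\bigcap\overline S$. A path witnessing $i\in Q$ has all its relays in $Q$, so $Q^c$ is closed.

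For (b), a link from $\underline S\cup\{s\}$ to $j\in A$ would leave $\underline S$. It would therefore leave $\overline S$, which gives the contradiction $j\in Q$.

For (c), take a maximum flow with capacities $p_e$. It saturates every link leaving a minimum cut and vanishes on every link entering one. Hence $i$ lies on a flow-carrying path from $s$ to $d$, and this path leaves each minimum cut $S$ once and never returns. If $i\notin S$, the part of the path after $i$ avoids $\delta(S)$, so $i\in Q$. ∎

Let $\gamma$ be the smallest positive value of $c(S)-c^*$, with $\gamma=1$ if there is none.

**Lemma 6.** *Let $B$ be a minimum cut.*

*(a) Suppose $B\subseteq Q^c$. If $t\ge m/\gamma$ or the initial state is full, then the probability that some transmission in epoch $t+1$ is redundant at $B$ is at most $Ce^{-\kappa m}$.*

*(b) Suppose $B\supseteq P$. If the initial state is empty, then for every $t$, the probability that some transmission in epoch $t+1$ spills at $B$ is at most $Ce^{-\kappa m}$.*

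*Proof.* For (a), let a link with relay tail $i$ leave $B$. By Lemma 5(c), $i$ is in every minimum cut. Consider the last $N=\min\{t,\lceil m/\gamma\rceil\}$ epochs up to time $t$, and renumber time so that they start at zero. We claim that for every $X$,
$$f_0(X)+Nc(X)+m(X\setminus(B-i))\ge f_0(B)+Nc^*+m.$$
If $i\in X$, this follows from (2), since $m(X\setminus(B-i))=m(X\setminus B)+m_i$. If $i\notin X$ and $N\ge m/\gamma$, it follows from (2) and $c(X)\ge c^*+\gamma$. In the remaining case, $i\notin X$ and the interval starts in the full state. Then $f_0(X)+m(X\setminus B)=f_0(B)+m(B\setminus X)\ge f_0(B)+m$.

Hence $F_N(B-i)\ge F_N(B)+m$. Apply Lemma 4 and (4) with $h=m/(4C_0)$. Except with probability $Ce^{-\kappa m}$, we have $f(B-i)-f(B)\ge m/2$ when the next epoch begins. This difference changes by at most $2|\vec E|$ within an epoch, so Lemma 2 proves (a).

By Lemma 1(b), the room of a link at $B$ equals the supply of the reversed link at $B^c$. The same estimate in the reversed network, followed by Lemma 2, proves (b). ∎

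*Proof of Theorem 1(iii).* Start from the empty state, and consider the minimum cut $B=P\cup Q^c=P\cup A$. Initially $\mathcal V(A)\subseteq U(B)$. By Lemma 5(b), every packet received in $A$ comes from $A$ or from $B^c$. By Lemma 2, $U(B)$ only grows until the first spill at $B$. The inclusion therefore persists until that spill. By Lemma 6(b), with probability at least $1-Cte^{-\kappa m}$,
$$f(P)-f(P\cup A)=0\quad\text{throughout the first $t$ epochs.}\tag{5}$$

Now start from the full state, and apply (5) to $K^\perp$. By Lemma 1(b), the conclusion is $f(Q^c\setminus A)-f(Q^c)=m(A)$. In other words, the $m(A)$ packets stored in $A$ are independent modulo $U(Q^c)$. They are then also independent modulo the smaller space $U(P\cup A)$. So, with probability at least $1-Cte^{-\kappa m}$,
$$f(P)-f(P\cup A)=m(A)\quad\text{throughout the first $t$ epochs.}\tag{6}$$

Since $A\ne\emptyset$, the two laws at time $t$ are at distance at least $1-Cte^{-\kappa m}$. One of them is at least half that far from stationarity, so $t_{\rm mix}\ge e^{\kappa m}$.

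Conversely, by Lemma 3, the run from the full state becomes empty within any given block of $nM$ epochs with conditional probability at least $\kappa^M$. All runs have then met, so $t_{\rm mix}\le e^{Cm}$. ∎

The slow mixing is visible in the backlog itself. For coupled runs $K\subseteq K'$ from the full and empty states, the quantity $\dim(K'\cap\mathbb F^{S^c})-\dim(K\cap\mathbb F^{S^c})$ lies between $0$ and $\dim K'-\dim K$. By (1), (5) and (6), its values at $P$ and $P\cup A$ differ by $m(A)$. Thus, with high probability, the two backlogs differ by at least $m(A)$ for an exponentially long time. In contrast, the two throughput estimates after $t$ epochs differ by at most $M/t$, by Lemma 1(a).

## V. Fast Mixing in Networks without Trapped Relays

We first treat networks whose bottleneck is at the source. Call a network *source-limited* if $\emptyset$ is a closed minimum cut. Its relays need not be reachable from $s$.

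For a closed minimum cut $B\ne[n]$, let $B'$ be an inclusion-minimal closed minimum cut strictly containing $B$. If there is none, let $B'=[n]$.

**Lemma 7.** *In a source-limited network, let $\tau$ be the first time at which $f_t(B)=f_t(B')$ or $b_t>m/2$. Then $\mathbb E\tau\le C(b_0+1)^{1/2}m^{3/2}$. If $B'$ is not a minimum cut, then $\mathbb E\tau\le C(b_0+1)$.*

*Proof.* See Appendix B. ∎

**Lemma 8.** *The following hold in a source-limited network.*

*(a) All runs meet within $Cm^2$ epochs with probability at least $0.95$.*

*(b) Suppose $\emptyset$ is the only minimum cut. For every $\epsilon>0$ there is $\eta>0$ such that, if $K\subseteq K'$ and $K$ has backlog at most $\eta m$, then the runs from $K$ and $K'$ meet within $\epsilon m$ epochs with probability at least $1-\epsilon$.*

*Proof.* We begin with two observations. First, the run from $K'\supseteq K$ can be obtained from the run from $K$ by giving the destination the space $\{x\cdot\mathbf z:x\in K'\}\subseteq U_0(\emptyset)$ at time zero. Hence the two runs have met as soon as the run from $K$ satisfies
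$$U_0(\emptyset)\subseteq U_t([n]).\tag{7}$$

Second, $F_t(\emptyset)\le f_0(\emptyset)+tc^*$ and $F_t([n])\ge f_0([n])+tc^*$. On an $h$-regular interval, Lemma 4 therefore gives
$$b_t\le b_0+2C_0h.\tag{8}$$
If the right side is at most $m/2$, every room exceeds $h$. Then nothing spills, and all the spaces $U_t(S)$ are nondecreasing in $t$.

For (b), take $B=\emptyset$, $B'=[n]$ and $h=m/(8C_0)$. By (4), the first $\epsilon m$ epochs are $h$-regular with probability $1-o(1)$. By Lemma 7 and Markov's inequality, $\Pr(\tau>\epsilon m)\le\epsilon/2$ if $\eta\le1/4$ is small enough. When the interval is regular and $\tau\le\epsilon m$, we have $U_0(\emptyset)\subseteq U_\tau(\emptyset)=U_\tau([n])$, which is (7).

For (a), form the chain $\emptyset=B_0\subsetneq\dots\subsetneq B_k=[n]$ with $B_l=B_{l-1}'$. Fix $l$, and let $\tau$ be the time in Lemma 7 for $B=B_{l-1}$. We claim that for every $\eta\in(0,1/2)$ there is $\eta'\in(0,\eta/2)$ such that, if $b_0\le\eta'm$, then with probability at least $1/2$,
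$$\tau\le m^2,\qquad b_\tau\le\eta m,\qquad U_0(B_{l-1})\subseteq U_\tau(B_l).$$
Take $h=\eta m/(4C_0)$. By (4), there is $\rho\in(0,1)$ such that the first $\rho m^2$ epochs are $h$-regular with probability at least $3/4$. By Lemma 7, $\Pr(\tau>\rho m^2)\le1/4$ for small enough $\eta'$. The claim now follows from (8).

Choose these constants successively for $l=k,\dots,1$, and apply the strong Markov property. We obtain $\eta_0\in(0,1/2)$ such that, from any state with backlog at most $\eta_0m$, (7) holds within $nm^2$ epochs with probability at least $2^{-n}$.

It remains to reach such a state. Let $p_{\min}=\min_e p_e$, and let $\lambda=M/(mp_{\min})$, which is a constant. Put $p'_e=(1-\lambda/m)p_e$ on the links out of $s$, and $p'_e=p_e$ elsewhere. For every $X\ne\emptyset$,
$$m^2\,(c'(X)-c'(\emptyset))\ge M.$$
Indeed, if a link goes from $s$ to $X$, then $c'(X)-c'(\emptyset)\ge\lambda p_{\min}/m$. Otherwise $\delta(X)$ strictly contains $\delta(\emptyset)$, and the difference is at least $p_{\min}$.

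It follows that $F_{m^2}([n])\ge f_0(\emptyset)+m^2c'(\emptyset)\ge F_{m^2}(\emptyset)$ for these rates. Hence $b_{m^2}\le\eta_0m$ whenever the first $m^2$ epochs are $h$-regular for $p'$, with $h=\eta_0m/(2C_0)$.

The first condition of Definition 4 asks each centered success count, scaled by $m$ in space and $m^2$ in time, to stay within a fixed distance of a fixed line through the origin. By Donsker's theorem and the full support of Wiener measure, this has probability at least $\kappa$. The second condition fails with probability $o(1)$.

Starting from the full state, we conclude that all runs meet within $(n+1)m^2$ epochs with probability at least $\kappa$. A constant number of repetitions proves (a). ∎

We now reduce the given network to two source-limited ones. Let $H$ be obtained by deleting the links that end in $Q^c$ and merging $Q^c$ into $s$. A cut $S\subseteq Q$ of $H$ has capacity $c(S\cup Q^c)$, so $H$ is source-limited by Lemma 5(a).

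The space $K\cap\mathbb F^Q$ records the dependencies among the packets stored in $Q$, modulo $\mathcal V_d$. A packet that leaves $Q^c$ and is not redundant there lies outside $\mathcal V_d+\mathcal V(Q)$. It therefore acts on $K\cap\mathbb F^Q$ exactly as a source packet does. By Lemma 6(a), from any time $t_0\ge m/\gamma$, the process $K_t\cap\mathbb F^Q$ agrees with a run of the chain of $H$ for $Cm^2$ epochs, with probability $1-o(1)$. The same reduction applies to $K_t^\perp\cap\mathbb F^P$ in the reversed network.

Let $K\subseteq K'$ be the states of the runs started full and empty. If no relay is trapped, then
$$K\cap\mathbb F^Q=K'\cap\mathbb F^Q\ \text{ and }\ K^\perp\cap\mathbb F^P=K'^\perp\cap\mathbb F^P\quad\Longrightarrow\quad K=K'.\tag{9}$$
The second equality says that $K$ and $K'$ have the same projection onto $\mathbb F^P$. Since $P^c\subseteq Q$, the first implies that these projections have the same kernel. Thus $\dim K=\dim K'$.

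For the lower bounds, we apply Lemma 4 to the two extreme initial states. On an $h$-regular interval, $b_t$ is within $2C_0h$ of
$$\min_X\{m(X)+t(c(X)-c^*)\}\quad\text{if the initial state is empty},\tag{10}$$
$$\max_X\{m(X)-t(c(X)-c^*)\}\quad\text{if the initial state is full}.\tag{11}$$

*Proof of Theorem 1(ii).* By the reduction and Lemma 8(a), each equality on the left of (9) holds at time $\lceil m/\gamma\rceil+Cm^2$ with probability at least $0.95-o(1)$. Hence $t_{\rm mix}=O(m^2)$.

The intersection and union of two distinct minimum cuts are minimum cuts $S_1\subsetneq S_2$. Take $h=m/(5C_0)$. By (4), for a small constant $\rho$, the first $t=\lfloor\rho m^2\rfloor$ epochs are $h$-regular with probability at least $0.9$. On that event, (10) gives $b_t\le m(S_1)+2m/5$ from the empty state, while (11) gives $b_t\ge m(S_2)-2m/5$ from the full state. These ranges are disjoint, so the two laws are at distance at least $0.8$, and $t_{\rm mix}>t$. ∎

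*Proof of Theorem 1(i).* Here $P=Q^c=S_*$. Let $t_0=\lceil T_*\rceil$, which is at least $m/\gamma$. By (2) and the definition of $T_*$, for all $X$ and $S$,
$$\begin{aligned}f_0(X)+t_0c(X)+m(X\setminus S)&\ge f_0(S_*)+t_0c^*+m(S_*\setminus X)+m(X\setminus S)\\&\ge f_0(S_*)+t_0c^*+m(S_*\setminus S).\end{aligned}$$
Equality holds at $X=S_*$. Apply Lemma 4 with $h=m^{2/3}$. From every initial state, with probability $1-o(1)$,
$$f_{t_0}(S_*)-f_{t_0}([n])=O(m^{2/3}),\qquad b_{t_0}=m(S_*)+O(m^{2/3}).\tag{12}$$

The first quantity is the backlog in $H$, whose only minimum cut is $\emptyset$. The reversed network has the same value of $T_*$. By Lemma 8(b) and (9), for every $\epsilon>0$, all runs meet by time $t_0+\epsilon m$ with probability at least $1-2\epsilon-o(1)$. Since $T_*=\Theta(m)$, this proves the upper bound.

By (12), the stationary backlog is $m(S_*)+O(m^{2/3})$ with probability $1-o(1)$. Submodularity gives
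$$c(S)-c^*\ge(c(S\cup S_*)-c^*)+(c(S\cap S_*)-c^*),$$
so the maximum defining $T_*$ is attained at some $S$ comparable with $S_*$. Fix $\eta\in(0,1)$, and let $t=\lfloor(1-\eta)T_*\rfloor$.

If $S\subsetneq S_*$, then (10) gives $b_t\le m(S_*)-\eta m+o(m)$ from the empty state. If $S\supsetneq S_*$, then (11) gives $b_t\ge m(S_*)+\eta m-o(m)$ from the full state. Either bound holds with probability $1-o(1)$, so the worst-case distance to stationarity at time $t$ tends to one. ∎

## VI. Examples

**Corollary 1.** *Every fixed two-terminal series-parallel network has $t_{\rm mix}=O(m^2)$.*

*Proof.* The links leaving a minimum cut form an inclusion-minimal set separating $s$ from $d$. We show by induction that deleting such a set leaves every node reachable from $s$ or able to reach $d$. This is clear for a single link. In a parallel composition, the set restricts to a minimal separating set of each part. In a series composition, it is a minimal separating set of one part, and the other part is intact. In both cases the claim passes from the parts to the whole. So no relay is trapped. ∎

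For instance, Network 1 of [1] is series-parallel. With the erasure probabilities used there, $c(\emptyset)=c(\{1\})=c^*=0.9$, so its mixing time is $\Theta(m^2)$.

Next, consider three relays $u,a,v$ with buffers of size $m$ and the following links.

| Links | Success probability |
|---|---|
| $(s,u)$, $(v,d)$ | $0.5$ |
| $(u,d)$, $(s,v)$ | $0.9$ |
| $(u,a)$, $(a,v)$ | any values in $(0,1)$ |

The minimum cuts are $\{v\}$ and $\{v,a\}$, and both are left by exactly $(s,u)$ and $(v,d)$. Hence $a$ is trapped. It remains trapped under small changes of the probabilities, so slow mixing does not depend on a numerical tie.

For $q=\infty$ we can make the lower bound explicit. Serve the links in the order listed. Starting from the empty state, (5) can fail only after a packet reaches $u$ while $u$ has rank $m$ modulo $\mathcal V_d$. This rank is dominated by a queue of capacity $m$ with arrival probability $0.5$ and service probability $0.9$. Away from its boundaries, the queue moves up with probability $0.05$ and down with probability $0.45$. By comparison with its stationary law, it is full at any given time with probability at most $9^{-m}$.

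The reversed network gives the same estimate for (6). The laws from the empty and full states are thus at distance at least $1-2t\,9^{-m}$, and
$$t_{\rm mix}\ge 9^m/4.$$
With buffers of ten packets, this exceeds $8\times10^8$ epochs.

Slow mixing also occurs in the small-buffer regime that motivates [1].

**Theorem 2.** *For every $k\ge1$, there is a network with $2k+1$ relays of degree at most three, one-packet buffers, success probabilities in $\{1/8,1/2\}$, and a link order, such that $t_{\rm mix}\ge2^{k-2}$ for every prime power $q$ and for $q=\infty$.*

*Proof.* Take the path
$$s\to u_k\to\dots\to u_1\to a\to v_1\to\dots\to v_k\to d$$
with success probabilities $1/8$. Add side links $(u_l,d)$ and $(s,v_l)$, $1\le l\le k$, with success probabilities $1/2$. Serve the side links first, and then the path links in order of decreasing distance from $a$ along the path.

Start from the empty state, and follow a vector $x$, initially the unit vector at $a$. After a success on a link between relays, replace $x$ by $x-(\beta\cdot x)\alpha$. After a success on $(u_l,d)$ with $\alpha\ne0$, set $x_{u_l}=0$. Then $x_a=1$ always, and $x$ is supported on $\{a,u_1,\dots,u_k\}$. By (3), $x$ remains in $K$ as long as $x_{u_k}=0$ at the start of every epoch.

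Let $r_l(t)$ be the probability that $x_{u_l}\ne0$ after $t$ epochs, and put $r_0=1$. The link order gives
$$r_l(t+1)\le\tfrac34r_l(t)+\tfrac18r_{l-1}(t),$$
so $r_l(t)\le2^{-l}$ by induction. Hence, with probability at least $1-t2^{-k}$, the space $K_t$ contains a vector with $x_a=1$ supported on $\{a,u_1,\dots,u_k\}$. This event says that the packet at $a$ lies in $\mathcal V_d+\mathcal V(\{u_1,\dots,u_k\})$, so it is determined by the occupancy vector.

Now start from the full state. By reversal, with probability at least $1-t2^{-k}$, the space $K_t^\perp$ contains a vector $y$ with $y_a=1$ supported on $\{a,v_1,\dots,v_k\}$. Any $x$ as above has $x\cdot y=1$, so it is not in $K_t$. The two laws are at distance at least $1-2t2^{-k}$, which exceeds $1/2$ for $t<2^{k-2}$. ∎

## VII. Conclusion and Future Work

We have classified the mixing time of finite-buffer RLNC on a fixed acyclic erasure network as linear, quadratic or exponential in the buffer size. The regime is determined by the minimum cuts and is the same over every field. Throughput estimates are insensitive to the initial state in all three regimes, whereas occupancy estimates in the third can depend on it for an exponentially long time. We have not determined the exact exponent in that regime, or how the constants in the quadratic regime grow with the network.

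## References

[1] N. Torabkhani, B. N. Vellambi, A. Beirami, and F. Fekri, "Exact modeling of the performance of random linear network coding in finite-buffer networks," arXiv:1112.2810, 2011.

[2] D. S. Lun, P. Pakzad, C. Fragouli, M. Médard, and R. Koetter, "An analysis of finite-memory random linear coding on packet streams," in *Proc. WiOpt*, 2006.

[3] B. N. Vellambi, N. Torabkhani, and F. Fekri, "Throughput and latency in finite-buffer line networks," arXiv:1012.2628, 2010.

[4] J. G. Dopper, "Bounds on the coupling time in acyclic queueing networks," Master's thesis, Universiteit Leiden, 2006.

[5] S. Andradóttir and M. Hosseini-Nasab, "Efficiency of time segmentation parallel simulation of finite Markovian queueing networks," *Operations Research*, vol. 51, no. 2, 2003.

[6] J. Anselmi and B. Gaujal, "Efficiency of simulation in monotone hyper-stable queueing networks," *Queueing Systems*, 2014.

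[7] D. Elboim and D. Schmid, "Mixing times and cutoff for the TASEP in the high and low density phase," arXiv:2208.08306, 2022.

[8] J. G. Propp and D. B. Wilson, "Exact sampling with coupled Markov chains and applications to statistical mechanics," *Random Structures & Algorithms*, vol. 9, 1996.

[9] A. Raja, V. M. Prabhakaran, and P. Viswanath, "Reciprocity in linear deterministic networks under linear coding," arXiv:0907.1432, 2009.

[10] B. Haeupler, M. Kim, and M. Médard, "Optimality of network coding in packet networks," arXiv:1102.3569, 2011.

[11] D. Zhang and N. B. Mandayam, "Analyzing random network coding with differential equations and differential inclusions," arXiv:1004.5108, 2010.

[12] B. Haeupler and M. Médard, "One packet suffices: Highly efficient packetized network coding with finite memory," arXiv:1102.3204, 2011.

## Appendix A: Proof of Lemma 4

For every $X$, Lemma 2 and regularity give $f_t(X)\le f_0(X)+tc'(X)+|\vec E|h$. Together with (2), this proves the upper bound.

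For the lower bound, go backwards through the $t|\vec E|$ link services while carrying a cut, initially $S$. Suppose the current cut is $Y$, and the service being crossed is a success on $(i,j)\in\delta(Y)$. If it is redundant at $Y$, replace $Y$ by $Y-i$. Otherwise, if it spills at $Y$, replace $Y$ by $Y+j$. At all other services, keep $Y$.

Let superscripts $-$ and $+$ denote values before and after a service. At a replacement, regularity and Lemma 2 give, respectively,
$$f^+(Y)\ge f^-(Y-i)-h-1,\qquad f^+(Y)\ge f^-(Y+j)+m_j-h-1.$$
Between replacements, $f(Y)$ grows by exactly the number of successes on $\delta(Y)$.

Let $Y_0=S,Y_1,\dots,Y_k$ be the successive cuts. Let $t_l$ be the number of services reached while carrying $Y_l$, divided by $|\vec E|$, so that $\sum_lt_l=t$. The corresponding stretch contains at least $t_lc'(Y_l)-Ch$ successes on $\delta(Y_l)$. Therefore, for some constant $C_1$,
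$$f_t(S)\ge f_0(Y_k)+\sum_{l=0}^kt_lc'(Y_l)+\sum_{l=1}^km(Y_l\setminus Y_{l-1})-C_1(k+1)h.$$

Let $J$ be the number of insertions. There are at most $J+n$ removals, so $k\le2J+n$. Let $X$ be one of the cuts $Y_l$ with the least value of $c'$. Every relay in $X\setminus S$ is inserted before $X$ is reached, and every relay in $Y_k\setminus X$ is inserted afterwards. This accounts for at most $2n$ insertions. Each other insertion contributes at least $m\ge2C_1h$, provided $C_0\ge2C_1$. Hence
$$f_t(S)\ge f_0(Y_k)+m(Y_k\setminus X)+tc'(X)+m(X\setminus S)-C_1(5n+1)h.$$
By (2), the first two terms sum to at least $f_0(X)$. Taking $C_0$ large enough completes the proof. ∎

## Appendix B: Proof of Lemma 7

Let $\mathcal X$ be the family of closed cuts $S$ with $B\subseteq S\subseteq B'$. We use three properties, with $\gamma$ defined for the network at hand.

1. Every $S\in\mathcal X\setminus\{B,B'\}$ has $c(S)\ge c^*+\gamma$, by the choice of $B'$.
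2. If $S\in\mathcal X$ and $i\in S\setminus B$ is the tail of a link leaving $S$, then $S-i$ is closed. Hence $S-i\in\mathcal X\setminus\{B'\}$.
3. We have $\delta(B')\ne\delta(B)$. Indeed, a path to $d$ from a relay in $B'\setminus B$ that avoids $B$ leaves $B'$ by a link that does not leave $B$.

For $S\in\mathcal X$, put $y_S=f(B)-f(S)$. Then $0=y_B\le y_S\le y_{B'}\le b$.

**Step 1: Increments.** Consider an epoch that starts with $b\le m/2$. All expectations below are conditional on the state at its start. Let $\zeta_S$ be the number of successes on $\delta(B)$ minus the number on $\delta(S)$. Let $\ell_S$ count the transmissions that spill at $S$, or that are sent from $S\setminus B$ and are redundant at $S$. We claim that the increment of $y_S$ is at most
$$\xi_S=\zeta_S+2\ell_S.$$

A success on a link leaving only $B$ raises $y_S$ by at most one. A success on a link leaving only $S$ lowers it by one, unless it is counted in $\ell_S$, in which case it raises it by at most one. Finally, consider a success on a link leaving both. If it does not spill at $S$, it adds $E$ to both $U(S)$ and $U(B)$, so $y_S=\dim(U(B)/U(S))$ does not increase. If it spills, $y_S$ rises by at most two. This proves the claim.

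Within the epoch, supplies and rooms change by at most $2|\vec E|$. Hence Lemma 2 gives
$$\mathbb E\ell_S\le C2^{-m/2}+C\sum_i2^{-(y_S-y_{S-i})},\tag{13}$$
where $i$ ranges over the relays in property 2.

**Step 2: A potential function.** For $\theta\in(0,\ln2)$, define
$$\Phi=\frac1\theta\ln\sum_{S\in\mathcal X}\theta^{|S\setminus B|}e^{\theta y_S},\qquad \omega_S=\theta^{|S\setminus B|}e^{\theta(y_S-\Phi)}.$$
Then $\Phi\ge0$, the weights $\omega_S$ sum to one, and $\omega_B=e^{-\theta\Phi}$. Put
$$\nu=1-\omega_{B'},\qquad \zeta=\zeta_{B'},\qquad L=\sum_S\omega_S\ell_S.$$
Until $\theta$ is fixed, the constants $C$ do not depend on it.

By property 2, $\omega_S2^{-(y_S-y_{S-i})}\le\theta\omega_{S-i}\le\theta\nu$. So (13) yields
$$\mathbb EL\le C\theta\nu+C2^{-m/2}.\tag{14}$$

The increment of $\Phi$ is at most the bounded random variable
$$\Xi=\frac1\theta\ln\sum_S\omega_Se^{\theta\xi_S}=\zeta+\frac1\theta\ln\sum_S\omega_Se^{\theta(\xi_S-\zeta)}.$$
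We have $\sum_S\omega_S|\xi_S-\zeta|\le C\nu+2L$. Use $\ln x\le x-1$ and $e^x\le1+x+Cx^2$ for bounded $x$ to bound $\Xi$ from above, and Jensen's inequality to bound it from below. This gives
$$\Xi\le\sum_S\omega_S\zeta_S+C\theta\nu+CL,\qquad |\Xi-\zeta|\le C(\nu+L).\tag{15}$$

Since $\mathbb E\zeta_S=c^*-c(S)$, property 1, (14) and (15) imply
$$\mathbb E\Xi\le-\gamma(\nu-\omega_B)-(c(B')-c^*)(1-\nu)+C\theta\nu+C2^{-m/2}.$$
Now fix $\theta$ so that $C\theta\le\gamma/2$, and allow later constants to depend on it. Then $|\Phi-y_{B'}|\le C$. In particular $\Phi\le m/2+C$, so $2^{-m/2}\le Ce^{-\theta\Phi}$. Therefore
$$\mathbb E\Xi\le-\frac\gamma2\nu-(c(B')-c^*)(1-\nu)+Ce^{-\theta\Phi}.\tag{16}$$

**Step 3: Reaching a bounded level.** Let $C_2$ be a large constant. There are two cases.

*Case 1: $B'$ is not a minimum cut.* By (16), $\Phi$ has drift at most $-\gamma/4$ when $\Phi\ge C_2$. By optional stopping, the expected time until $\Phi<C_2$ or $\tau$ occurs is at most $C\Phi_0$.

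*Case 2: $B'$ is a minimum cut.* By property 3 and $0<p_e<1$, the constant $\sigma^2=\mathbb E\zeta^2$ is positive. By (14) and (15),
$$\mathbb E\Xi^2\ge\sigma^2-C\nu-Ce^{-\theta\Phi}.$$
For $\Phi\ge C_2$, Taylor's theorem and (16) give
$$\mathbb E\sqrt{\Phi+\Xi}-\sqrt\Phi\le\frac{\mathbb E\Xi}{2\Phi^{1/2}}-\frac{\mathbb E\Xi^2}{16\Phi^{3/2}}\le-\frac{\sigma^2}{32\Phi^{3/2}}\le-\kappa m^{-3/2}.$$
In the middle inequality, the term $-\gamma\nu/(4\Phi^{1/2})$ absorbs $C\nu/\Phi^{3/2}$, and the exponential terms are negligible for large $C_2$. Hence the expected time until $\Phi<C_2$ or $\tau$ occurs is at most $C\Phi_0^{1/2}m^{3/2}$.

**Step 4: Reaching zero.** If $\Phi<C_2$ at a time before $\tau$, then $y_{B'}\le C$ and $b\le m/2$. By Lemma 3, $\tau$ then occurs within a constant number of epochs with probability at least $\kappa$. If it does not, $\Phi$ is still bounded by a constant, and we apply Step 3 again.

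The number of attempts has a geometric tail. Each attempt after the first has conditional expected duration at most $C$ in Case 1 and $Cm^{3/2}$ in Case 2. Since $\Phi_0\le b_0+C$ and $b_0\le M$, both bounds of the lemma follow. ∎
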